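# Local Compactness And The Existence Of Convergent Algorithms For Fixed Point Problems With Composed Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a closed convex subset of a separable real Hilbert space. We study the problem, posed by Sow, Djitte and El Yekheir, of finding a minimizer on $K$ of a smooth convex function which is also fixed by $T_1\circ T_2$, where $T_1$ is quasi-nonexpansive and $T_2$ is firmly nonexpansive. We assume that a solution exists, that $T_1$ is Lipschitz and that $I-T_1\circ T_2$ is demiclosed at $0$, but not that $T_1$ and $T_2$ have a common fixed point. We prove that some algorithm based on point evaluations converges to a solution for all such data if and only if $K$ is locally compact. On any other $K$, every algorithm, even a randomized one, almost surely fails to converge weakly to a solution for some data in which $T_2$ is a metric projection and $T_1$ is $(1+\varepsilon)$-Lipschitz with relatively compact range. Two successive limits always suffice. We obtain the same characterization for fixed points of $(1+\varepsilon)$-Lipschitz mappings in separable Banach spaces. We also show that no algorithm based on point evaluations converges to a fixed point for every continuous self-mapping of the square.

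*Mathematics Subject Classifications: 47H10, 47J25, 65J15.*

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space and $K\subset H$ is nonempty, closed and convex. Let $g:H\to\mathbb R$ be convex with Lipschitz gradient, and let $\Omega$ be the set of its minimizers on $K$. Let $T_1:K\to K$ be *quasi-nonexpansive*, that is, $Fix(T_1)\ne\emptyset$ and
$$\|T_1x-p\|\le\|x-p\|,\qquad x\in K,\ p\in Fix(T_1).$$
Let $T_2:K\to K$ be *firmly nonexpansive*, that is,
$$\|T_2x-T_2y\|^2\le\langle T_2x-T_2y,x-y\rangle,\qquad x,y\in K.$$
Sow, Djitte and El Yekheir [18] compared the problem of finding
$$x^*\in\Omega\cap Fix(T_1)\cap Fix(T_2)\tag{1}$$
with the more general problem of finding
$$x^*\in\Omega\cap Fix(T_1\circ T_2).\tag{2}$$
They asked whether a modified Mann method can be made to converge strongly to a solution of (2) with no compactness assumption. Their main result is the following.

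**Theorem 1 ([18, Theorem 11])** *Suppose that $K$ is a cone, $\nabla g$ is $\frac1\alpha$-Lipschitz, $0<\lambda<2\alpha$, $I-T_1\circ T_2$ is demiclosed at $0$, and (1) has a solution. Let $x_0\in K$ and*
$$\begin{cases}z_n=\theta_nx_n+(1-\theta_n)T_1T_2x_n,\\ y_n=\beta_nz_n+(1-\beta_n)P_K(I-\lambda\nabla g)z_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n,\end{cases}$$
*where the four parameter sequences lie in $(0,1)$, $\alpha_n\to0$, $\lambda_n\to1$, $\sum(1-\lambda_n)\alpha_n=\infty$, and $\theta_n,\beta_n$ stay away from $0$ and $1$. Then $\{x_n\}$ converges strongly to the solution of (1) of least norm.*

**Remark 1** The passage from (1) to (2) in [18] rests on the identity $Fix(T_1\circ T_2)=Fix(T_1)\cap Fix(T_2)$. The proof of this identity [18, Lemma 10] uses a common fixed point, and two different constant mappings show that it can fail without one. So Theorem 1 leaves open precisely the cases in which (2) is solvable and (1) is not. The related theorem of Aoyama [2] also assumes a common fixed point. The projection method of [3] requires a quasi-nonexpansive operator, which $T_1\circ T_2$ need not be.

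This leads to the following question.

**Question:** On which sets $K$ is there an algorithm, of any form, that converges to a solution of (2) whenever one exists?

For Lipschitz $T_1$ and algorithms that access the data through point evaluations, we show that these are exactly the locally compact sets (Theorem 11). In particular there is no such algorithm on $\ell^2$, on its unit ball or on its positive cone. The obstruction persists when $T_1$ has Lipschitz constant arbitrarily close to $1$ and $Fix(T_1)$ is arbitrarily close to $Fix(T_2)$. Compactness of $T_1$ does not restore weak convergence, and uniqueness of the solution does not restore strong convergence (Theorem 9). On the other hand, a solution can always be obtained as an iterated limit $\lim_m\lim_nx_{m,n}$ (Theorem 10). Section 4 treats the fixed point problems of Schauder and Brouwer, and Lipschitz mappings in Banach spaces.

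The earlier negative results known to us are of different kinds. Complexity bounds [10, 17] concern the number of evaluations needed to guarantee a given accuracy; residual bounds for Halpern's method with Lipschitz mappings are studied in [6]. Results in computable analysis [5, 15] exclude approximation with a known error. Such obstructions do not rule out convergence without a rate. Indeed, some of them already occur for nonexpansive mappings, for which Halpern's method converges [19]. The impossibility theorems of Saari [16] and McMullen [14] do concern convergence, but they restrict the form of the iteration. We require no rate and allow unlimited memory, computation and randomization. Theorem 14 may be viewed as an algorithmic counterpart of the theorem of Lin and Sternfeld [13] that closed convex sets with the Lipschitz fixed point property are compact.

Two ideas in Lemma 7 are borrowed. Forcing an algorithm to oscillate by changes that it has not yet seen is the standard technique in the theory of the solvability complexity index [4, 9], which counts the successive limits that a problem requires. The density argument which reduces the probability of success to zero follows Jockusch and Soare [11]. The main new ingredient is Lemma 8, which makes such changes invisible to exact evaluations while controlling the Lipschitz constant and the whole fixed point set.

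## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $\pi(a)=\min\{1,\max\{0,a\}\}$. The metric projection onto $C$ is $P_C$, and $e_k$ denotes a coordinate vector. By homothety, a closed convex set is locally compact if and only if its closed bounded subsets are compact.

**Definition 1** The mapping $I-T$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Data $(T_1,T_2,g)$ as in Section 1 are *admissible* if $T_1$ is Lipschitz, $I-T_1\circ T_2$ is demiclosed at $0$, and (2) has a solution.

**Definition 2** Let $K$ be a closed subset of a separable Banach space $X$. The data of a problem are presented by an *oracle*, which is a mapping $O$ from $K$ into a separable Banach space. We take $O=(T_1,T_2,g,\nabla g)$ for (2), and $O=T$ for the equation $x=Tx$. An *algorithm* consists of Borel mappings $Q_n,A_n$ which generate queries and outputs by
$$q_n=Q_n(\xi,Oq_1,\dots,Oq_{n-1})\in K,\qquad x_n=A_n(\xi,Oq_1,\dots,Oq_n)\in X.$$
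Here the seed $\xi$ is uniformly distributed in $[0,1)$. The algorithm is *deterministic* if it does not use $\xi$.

The mappings $Q_n,A_n$ may depend on $K$ in any way. A method that makes finitely many evaluations per step fits this definition, since it can repeat its last output until the step is complete. Mann, Halpern, inertial and hybrid projection methods are therefore included.

**Lemma 2 ([7])** *If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at $0$.*

The next lemma is a corrected, quantitative form of [18, Lemma 10].

**Lemma 3** *Let $T_1$ be quasi-nonexpansive and let $T_2$ be firmly nonexpansive with a fixed point. Put $\delta=\operatorname{dist}(Fix(T_1),Fix(T_2))$. Then $\|x-T_2x\|\le2\delta$ for every $x\in Fix(T_1\circ T_2)$. In particular, (1) and (2) have the same solutions if $\delta=0$.*

**Proof.** Let $y=T_2x$, $p\in Fix(T_1)$ and $q\in Fix(T_2)$. The inequality $\|x-p\|\le\|y-p\|$ gives $\|x-y\|^2\le2\langle x-y,p-y\rangle$. Firm nonexpansiveness gives $\langle x-y,y-q\rangle\ge0$. Hence $\|x-y\|^2\le2\langle x-y,p-q\rangle$, and the result follows. ■

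We need scalar equations whose solutions cannot be located exactly.

**Lemma 4** *There are functions $h_\omega:\mathbb R\to\mathbb R$, $\omega\in[0,1)$, jointly Borel in $(\omega,z)$, such that:*

*(i) $h_\omega$ is nondecreasing and $1$-Lipschitz, and its zero set is $\{\omega\}$;*

*(ii) for each $z$, the set $\{h_\omega(z):\omega\in[0,1)\}$ is countable;*

*(iii) $\zeta_\omega(z)=\pi(z-h_\omega(z))$ is nonexpansive, and $Fix(\zeta_\omega)=\{\omega\}$.*

**Proof.** For $l\in\mathbb N$, let $I_l(\omega)$ be the closed interval of length $2^{-l}$ with left endpoint $2^{-l}\lfloor2^l\omega\rfloor$. Put
$$h_\omega(z)=\operatorname{sgn}(z-\omega)\,\sup_l\min\{2^{-l},\operatorname{dist}(z,I_l(\omega))\}.$$
The supremum is $1$-Lipschitz in $z$, vanishes exactly at $\omega$, and does not decrease as $z$ moves away from $\omega$. This gives (i). When positive, the supremum is attained, so it equals some $2^{-l}$ or the distance from $z$ to a dyadic rational. This gives (ii).

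By (i), $\zeta_\omega$ is nonexpansive and fixes $\omega$. If $\zeta_\omega(z)=z$, the projection inequality gives $h_\omega(z)(\omega-z)\ge0$, and so $z=\omega$. ■

Our positive results use the construction from the selection theorem of [12]. Let $K$ be as in Definition 2. Fix a dense sequence $\{c_k\}$ in $K$, and put
$$B_{j,k}=\{x\in K:\|x-c_k\|\le2^{-j}\}.$$
Given a table $\tau:\mathbb N^2\to\{0,1\}$, choose successively, for $j=1,\dots,n$, the least $k_j\le n$ such that $\tau(j,k_j)=1$ and, if $j>1$, $\|c_{k_j}-c_{k_{j-1}}\|\le2^{2-j}$. Stop as soon as no choice is possible. Let $\operatorname{sel}_n(\tau)$ be the last point $c_{k_j}$ chosen, or $c_1$ if there is none. It depends on finitely many entries of $\tau$.

**Lemma 5** *Let $Z\subset K$ be nonempty and closed, and let $\tau(j,k)=1$ exactly when $B_{j,k}$ meets $Z$. If the tables $\tau_n$ converge pointwise to $\tau$, then $\operatorname{sel}_n(\tau_n)$ converges strongly to a point of $Z$.*

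**Proof.** Apply the rule to $\tau$ without the bound $n$. It never stops: if $x\in Z\cap B_{j-1,k_{j-1}}$, then any $c_k$ within $2^{-j}$ of $x$ is eligible at step $j$. The points $c_{k_j}$ form a Cauchy sequence with a limit $x^*\in Z$.

Fix $J$. The first $J$ choices depend on finitely many entries, so for large $n$ they are also made for $\tau_n$. Then both $x^*$ and $\operatorname{sel}_n(\tau_n)$ are within $2^{2-J}$ of $c_{k_J}$. ■

The following theorems of Kadec–Pełczyński and Sobczyk are needed only in Section 4.

**Lemma 6 ([1, Sections 1.5 and 2.5])** *Let $X$ be a separable Banach space.*

*(i) A bounded subset of $X$ at positive distance from $0$ contains a basic sequence, unless its weak closure is weakly compact and does not contain $0$.*

*(ii) Every bounded linear operator from a closed subspace of $X$ into $c_0$ has a bounded linear extension from $X$ into $c_0$.*

## 3 Main Results

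We first describe the families of oracles against which every algorithm will fail.

A *schedule* is an injective mapping
$$\kappa:\{(i,m)\in\mathbb N^2:m\le m_i\}\to\mathbb N,\qquad m_i=m_i(\kappa)\in\{0,1,\dots,\infty\}.$$
It is *finite* if its domain is finite. If $\kappa$ is finite and $k$ is not in its range, then $\kappa^{i,k}$ denotes the extension of $\kappa$ that sends $(i,m_i+1)$ to $k$.

**Definition 3** A family of oracles, indexed by $\omega\in[0,1)$ and by schedules $\kappa$, is *concealed* if it has the form
$$O_{\omega,\kappa}x=\Phi_\kappa\big(x,h_\omega(z(x))\big),$$
where $z:K\to\mathbb R$ and the $\Phi_\kappa$ are Borel, and the following conditions hold.

(C1) If $\kappa$ is finite, $i\in\mathbb N$, $x\in K$ and $a\ne0$, then $\Phi_{\kappa^{i,k}}(x,a)=\Phi_\kappa(x,a)$ for all large $k$.

(C2) If $\kappa$ is the union of an increasing sequence of finite schedules $\kappa_n$, then $\Phi_{\kappa_n}\to\Phi_\kappa$ pointwise.

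If $F$ and $G$ are continuous and independent of $(\omega,\kappa)$, then the family $x\mapsto F(x,O_{\omega,\kappa}(Gx))$ is again concealed.

**Lemma 7** *Let $\{O_{\omega,\kappa}\}$ be concealed and let $Y$ be a separable Hilbert space. Let $f_i:X\to Y$, $i\in\mathbb N$, be continuous, and let $w_0,w_1,\ldots\in Y$ satisfy $\|w_{m+1}-w_m\|\ge1$. Fix an algorithm. For its run on $O_{\omega,\kappa}$, let $G_i$ be the event that $\{f_i(x_n)\}_n$ converges in norm and that, if $m_i<\infty$, its limit is $w_{m_i}$. Then there is a schedule $\kappa$ such that:*

*(i) for some $\omega$, the event $G_1$ has probability at most $2/3$;*

*(ii) for almost every $\omega$, the event $\bigcap_iG_i$ has probability $0$.*

**Proof.** Regard $(\xi,\omega)$ as a random point of $[0,1)^2$ with Lebesgue measure $\mathbb P$. Let $E_1=[0,1)^2,E_2,\dots$ be the dyadic squares. Write $x_n^\kappa$ for the $n$th output on $O_{\omega,\kappa}$.

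**Step 1.** For each fixed $\kappa$, almost surely $z(q_n)\ne\omega$ for all $n$.

Indeed, fix $\xi$. By Lemma 4(ii) and induction, the history $(q_1,Oq_1,\dots,q_n,Oq_n)$ takes only countably many values as $\omega$ varies. Thus all the numbers $z(q_n)$ lie in a countable set independent of $\omega$. The claim follows from Fubini's theorem.

**Step 2.** We construct $\kappa$. Fix a sequence $i(n)$ that takes every value in $\mathbb N$ infinitely often, and let $\kappa_1$ be the empty schedule. Given a finite schedule $\kappa_n$, put $i=i(n)$ and $m=m_i(\kappa_n)$, and consider the condition
$$\mathbb P\big(\|f_i(x_n^{\kappa_n})-w_m\|<\tfrac13\ \big|\ E_i\big)>\tfrac23.\tag{3}$$
If (3) fails, put $\kappa_{n+1}=\kappa_n$. If it holds, put $\kappa_{n+1}=\kappa_n^{i,k}$, with $k$ so large that the runs for $\kappa_n$ and $\kappa_{n+1}$ have the same first $n$ queries and answers with probability at least $1-2^{-n}$. Such a $k$ exists: by Step 1 and (C1), almost surely this agreement holds for all large $k$.

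Let $\kappa=\bigcup_n\kappa_n$ and $x_n=x_n^\kappa$. Outside an event of probability at most $2^{1-n}$, the first $n$ queries and answers are the same for all $\kappa_l$ with $l\ge n$. By (C2), they are then also the first $n$ queries and answers for $\kappa$. Hence
$$\mathbb P(x_n\ne x_n^{\kappa_n})\le2^{1-n}.\tag{4}$$

**Step 3.** We show that $\mathbb P(G_i\mid E_i)\le2/3$ for every $i$.

*Case I: $m_i=m_i(\kappa)<\infty$.* For all large $n$ with $i(n)=i$, condition (3) fails with $m=m_i$. By (4),
$$\liminf_n\mathbb P\big(\|f_i(x_n)-w_{m_i}\|<\tfrac13\ \big|\ E_i\big)\le\tfrac23.$$
On $G_i$ these events occur for all large $n$, so Fatou's lemma gives the claim.

*Case II: $m_i(\kappa)=\infty$.* Let $n_m$ be the stage at which $m_i$ increases from $m$ to $m+1$. By (3) and (4), the event $\|f_i(x_{n_m})-w_m\|<1/3$ has conditional probability at least $2/3-o(1)$. Intersecting two consecutive events of this kind, we obtain
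$$\mathbb P\big(\|f_i(x_{n_{m+1}})-f_i(x_{n_m})\|>\tfrac13\ \big|\ E_i\big)\ge\tfrac13-o(1).$$
With conditional probability at least $1/3$, this happens for infinitely many $m$. Then $\{f_i(x_n)\}$ diverges, which proves the claim.

Taking $i=1$ and applying Fubini's theorem gives (i). The set $\bigcap_iG_i$ has density at most $2/3$ in every dyadic square, so it is null by Lebesgue's density theorem. Fubini's theorem now gives (ii). ■

Next we construct concealed families of mappings that are almost nonexpansive. We use two choices of a Hilbert space $Y$, a closed convex set $W\subset Y$ and vectors $b_0,b_1,\dots,b_\infty\in Y$:

(a) $Y=\mathbb R$, $W=[0,1]$, $b_m=(-4)^{-m}$ and $b_\infty=0$;

(b) $Y=\ell^2(\mathbb N\cup\{0\})$, $W=\{y\ge0:\sum_ly_l\le1\}$, $b_\infty=-\sum_{l\ge0}4^{-l}e_l$ and $b_m=b_\infty+2\cdot4^{-m}e_m$.

In both cases $b_m\to b_\infty$ and $\|b_m-b_{m-1}\|\le10\cdot4^{-m}$. For finite $m$, the functional $\langle b_m,\cdot\rangle$ has a unique maximizer $w_m$ on $W$. In (a), $w_m$ is alternately $1$ and $0$. In (b), $w_m=e_m$, and $\langle b_\infty,\cdot\rangle$ also has a unique maximizer, namely $0$. In both cases $\|w_{m+1}-w_m\|\ge1$.

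Let $\mathcal H=\mathbb R\oplus\ell^2\oplus\ell^2(Y)$, with points $x=(z,s,t)$. Let $\Delta\subset\mathcal H$ consist of the points whose scalar coordinates are nonnegative and have sum at most $3$. Fix $\eta\in(0,1]$ and put $r_{i,m}=2^{-i-m}$. For a schedule $\kappa$ and $a\in\mathbb R$, define
$$\sigma_{i,m}=\pi\Big(\frac{s_{\kappa(i,m)}}{r_{i,m}}+\eta\Big(\frac1{\kappa(i,m)}-|a|\Big)\Big),\qquad \beta_i=b_0+\sum_{m=1}^{m_i}\sigma_{i,m}(b_m-b_{m-1}).$$
Define $\Phi_\kappa(x,a)=(z',s',t')$ by
$$\begin{cases}z'=\pi(z-a),\\ s'=\sum_{(i,m)}r_{i,m}\sigma_{i,m}e_{\kappa(i,m)},\\ t_i'=P_{2^{-i}W}(t_i+\eta4^{-i}\beta_i),\quad i\in\mathbb N,\end{cases}\tag{5}$$
where the sum runs over the domain of $\kappa$. Finally, put
$$S_{\omega,\kappa}x=\Phi_\kappa(x,h_\omega(z)).$$
Each $\sigma_{i,m}$ acts as a switch. It equals $1$ at every fixed point, but it equals $0$ at any given point with $z\ne\omega$ if $\kappa(i,m)$ is large enough.

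**Lemma 8** *The family $\{S_{\omega,\kappa}\}$ is concealed. Each member $S$ maps $\mathcal H$ into $\Delta$ and has the following properties.*

*(i) $S$ is $(1+21\eta)$-Lipschitz, and $I-S$ is demiclosed at $0$.*

*(ii) $Fix(S)\ne\emptyset$, and every fixed point satisfies $2^it_i=w_{m_i}$ whenever $m_i<\infty$.*

*(iii) In case (a), $S$ has relatively compact range. In case (b), $S$ has exactly one fixed point.*

**Proof.** The range lies in $\Delta$ because $\sum_{i,m}r_{i,m}=\sum_i2^{-i}=1$. Since $s_k\to0$ and $1/k\to0$, the new switch of $\kappa^{i,k}$ vanishes at $(x,a)$ for large $k$ if $a\ne0$. This gives (C1). The series for $s'$ and $\beta_i$ converge absolutely and uniformly, and $\|t_i'\|\le2^{-i}$. This gives (C2).

Let $B\subset\ell^2$ be the box in which $0\le s_{\kappa(i,m)}\le r_{i,m}$ and all other coordinates vanish. Then $S=\Pi\circ(I+\eta D)$, where
$$\Pi(z,s,t)=\big(\zeta_\omega(z),\,P_Bs,\,(P_{2^{-i}W}t_i)_i\big)$$
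is nonexpansive and, with $a=h_\omega(z)$,
$$Dx=\Big(0,\ \sum_{(i,m)}r_{i,m}\Big(\frac1{\kappa(i,m)}-|a|\Big)e_{\kappa(i,m)},\ (4^{-i}\beta_i)_i\Big).$$
The second component of $D$ is $1$-Lipschitz. As a function of $x$, $\sigma_{i,m}$ is $2^{i+m+1}$-Lipschitz. Hence $4^{-i}\beta_i$ has Lipschitz constant at most
$$4^{-i}\sum_{m\ge1}2^{i+m+1}\cdot10\cdot4^{-m}=20\cdot2^{-i}.\tag{6}$$
So $D$ is $21$-Lipschitz, and $S$ is $(1+21\eta)$-Lipschitz.

Moreover, $D$ is a uniform limit of continuous mappings that depend on finitely many scalar coordinates. Therefore $x_n\rightharpoonup x$ implies $Dx_n\to Dx$. If also $x_n-Sx_n\to0$, then $x_n-\Pi(x_n+\eta Dx)\to0$. Lemma 2, applied to $y\mapsto\Pi(y+\eta Dx)$, gives $x=Sx$. This proves (i).

We solve $Sx=x$ one line of (5) at a time. The first line says that $z=\omega$, and so $a=0$. The second then says that $s\in B$ and
$$s_k=P_{[0,r_{i,m}]}(s_k+\eta r_{i,m}/k),\qquad k=\kappa(i,m).$$
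Its only solution is $s_k=r_{i,m}$. Thus every $\sigma_{i,m}$ equals $1$, and $\beta_i=b_{m_i}$. The third line now says exactly that $2^it_i$ maximizes $\langle b_{m_i},\cdot\rangle$ on $W$. This proves (ii), and uniqueness in case (b). In case (a), the range lies in the compact set $[0,1]\times B\times\prod_i[0,2^{-i}]$. ■

Our principal result is the following.

**Theorem 9** *Let $K\subset H$ be closed, convex and not locally compact, and let $0<\varepsilon<1$. There are a point $p\in K$ and a hyperplane section $C$ of $K$, with $\operatorname{dist}(p,C)\le\varepsilon$, that have the following property. Put $T_2=P_C$ and $g=0$. For every algorithm and for each of the statements (a) and (b) below, there is $T_1:K\to K$ such that $(T_1,T_2,g)$ is admissible,*
$$\|T_1x-T_1y\|\le(1+\varepsilon)\|x-y\|,\qquad\|T_1x-p\|\le\varepsilon\|x-p\|\qquad(x,y\in K),\tag{7}$$
*and that statement holds.*

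*(a) $T_1$ has relatively compact range, and almost surely $\{x_n\}$ does not converge weakly to a solution of (2).*

*(b) Problem (2) has exactly one solution, and almost surely $\{x_n\}$ does not converge strongly to it.*

**Proof.** Choose $\eta\in(0,\varepsilon)$ such that
$$(1+21\eta)\sqrt{\frac{1+\eta}{1-\eta}}+\eta\le1+\varepsilon.$$

**Step 1: a copy of $\Delta$ in $K$.** After a translation, we may assume that $\pm2p\in K$ for some $p$ with $0<\|p\|\le\varepsilon$. Put
$$C=K\cap p^\perp,\qquad C_0=\{y\in\tfrac12C:\|y\|\le\eta\|p\|\}.$$
Then $C_0$ is closed and convex, $0\in C_0\subset C$, and $p+C_0\subset K$.

Take a bounded sequence $\{v_n\}$ in $K$ with no convergent subsequence. The segment from $v_n$ to one of the points $\pm2p$ meets $C$ at
$$\theta_nv_n\pm2(1-\theta_n)p,\qquad\theta_n=\frac{2\|p\|^2}{2\|p\|^2+|\langle v_n,p\rangle|}.$$
Since $\inf_n\theta_n>0$, these points have no convergent subsequence either. Multiplying them by a small constant gives such a sequence $\{y_n\}$ in $C_0$.

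Pass to a subsequence with $y_n\rightharpoonup d\in C_0$ and $\|y_n-d\|\ge3\gamma>0$. The unit vectors $u_n=(y_n-d)/\|y_n-d\|$ are weakly null. After a further extraction we have $\sum_{n\ne l}|\langle u_n,u_l\rangle|\le\eta$.

Enumerate the coordinate vectors of $\mathcal H$, and let $U:\mathcal H\to H$ be the linear operator that sends the $n$th one to $\gamma u_n$. Then
$$(1-\eta)\gamma^2\|x\|^2\le\|Ux\|^2\le(1+\eta)\gamma^2\|x\|^2.$$
Every point of $d+U\Delta$ is a countable convex combination of $d$ and the $y_n$, so $d+U\Delta\subset C_0$. Put $V=U^{-1}P_{U\mathcal H}$. Then
$$VU=I,\qquad Vp=0,\qquad\|U\|\|V\|\le\sqrt{\frac{1+\eta}{1-\eta}}.$$

**Step 2: the mapping $T_1$.** For $S=S_{\omega,\kappa}$, define $\tilde S:H\to C_0$ by
$$\tilde Sx=d+US(V(x-d)),$$
and put
$$T_1x=p+\chi(x)\tilde Sx,\qquad\chi(x)=\pi\Big(1-\frac{\langle x,p\rangle}{\|p\|^2}\Big).\tag{8}$$
The range of $T_1$ lies in $p+C_0\subset K$. The function $\chi$ is $\|p\|^{-1}$-Lipschitz and vanishes at $p$, while $\|\tilde Sx\|\le\eta\|p\|$. Together with Lemma 8(i), this gives (7). In particular, $T_1$ is quasi-nonexpansive and $Fix(T_1)=\{p\}$.

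We have $\chi=1$ on $C$ and $P_C(p+y)=y$ for $y\in C$. Hence
$$T_1T_2x=p+\tilde SP_Cx,\qquad Fix(T_1\circ T_2)=p+d+U\,Fix(S).\tag{9}$$

To check demiclosedness, let $x_n\rightharpoonup x$ and $x_n-T_1T_2x_n\to0$. Put $\bar x_n=P_Cx_n$. Applying $P_C$ gives $\bar x_n-\tilde S\bar x_n\to0$, and therefore $x_n-p-\bar x_n\to0$. The points $a_n=V(\bar x_n-d)$ converge weakly to $a=V(x-d)$ and satisfy $a_n-Sa_n\to0$. By Lemma 8, $a\in Fix(S)$. Taking weak limits in $T_1T_2x_n=p+d+USa_n$ gives $x=p+d+Ua$, which is a fixed point by (9).

Thus the data are admissible. By Lemma 8(iii), $T_1$ has relatively compact range in case (a), and the solution is unique in case (b).

**Step 3: failure of the algorithm.** The value of the oracle $(T_1,T_2,0,0)$ at $x$ is a fixed continuous function of $x$ and $S_{\omega,\kappa}(V(x-d))$. So these oracles form a concealed family. Let $f_i(x)$ be $2^i$ times the component $t_i$ of $V(x-d)$. By (9) and Lemma 8(ii), $f_i$ equals $w_{m_i}$ at every solution whenever $m_i<\infty$.

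In case (a), each $f_i$ is a continuous affine scalar function, so weak convergence to a solution implies every event $G_i$. In case (b), strong convergence to the solution implies every $G_i$. Lemma 7(ii) completes the proof. ■

We turn to the positive results. The algorithms below are exhaustive searches, and we make no claim about their efficiency.

**Theorem 10** *Let $K\subset H$ be nonempty, closed and convex.*

*(i) If $K$ is locally compact, one deterministic algorithm converges strongly to a solution of (2) for all admissible data.*

*(ii) For any $K$, one deterministic rule produces points $x_{m,n}$, each from finitely many evaluations, such that for all admissible data $\lim_m\lim_nx_{m,n}$ exists in norm and solves (2).*

*Neither procedure needs to know a Lipschitz constant.*

**Proof.** The function
$$R(x)=\|x-T_1T_2x\|+\|x-P_K(x-\nabla g(x))\|$$
is Lipschitz on $K$, and its zero set $Z$ is the solution set of (2).

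(i) Each $B_{j,k}$ is compact. Put $\tau_n(j,k)=1$ exactly when $R\le1/n$ at some point of a fixed finite $2^{-n}$-net in $B_{j,k}$. If $B_{j,k}$ meets $Z$, the minimum of $R$ on this net is $O(2^{-n})$. Otherwise $\min_{B_{j,k}}R>0$. Thus Lemma 5 applies to $x_n=\operatorname{sel}_n(\tau_n)$.

(ii) We first show that $\inf_{B_{j,k}}R=0$ only if $B_{j,k}$ meets $Z$. Take $y_l\in B_{j,k}$ with $R(y_l)\to0$ and $y_l\rightharpoonup x\in B_{j,k}$. Demiclosedness gives $T_1T_2x=x$. The projection inequality and the boundedness of $\{\nabla g(y_l)\}$ give
$$\limsup_l\langle\nabla g(y_l),y_l-y\rangle\le0,\qquad y\in K.$$
By convexity, $g(x)\le\liminf_lg(y_l)\le g(y)$. So $x\in Z$.

Put $\tau_{m,n}(j,k)=1$ exactly when $R<1/m$ at one of the first $n$ terms of a fixed dense sequence in $B_{j,k}$. Let $x_{m,n}=\operatorname{sel}_m(\tau_{m,n})$. As $n\to\infty$, the tables converge to the table $\tau_m$ which records whether $\inf_{B_{j,k}}R<1/m$. Hence $x_{m,n}=\operatorname{sel}_m(\tau_m)$ for large $n$. By the preceding paragraph, Lemma 5 applies to $\{\tau_m\}$. ■

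Combining Theorems 9 and 10, we obtain the answer to the Question.

**Theorem 11** *Let $K$ be a nonempty closed convex subset of a separable real Hilbert space, and let $L>1$. The following are equivalent.*

*(i) $K$ is locally compact.*

*(ii) Some deterministic algorithm converges strongly to a solution of (2) for all admissible data.*

*(iii) Some algorithm converges weakly to a solution with positive probability for all admissible data in which $g=0$, $T_2$ is a metric projection, and $T_1$ is $L$-Lipschitz with relatively compact range.*

*(iv) Some algorithm converges strongly to the solution with positive probability for all admissible data in which $g=0$, $T_2$ is a metric projection, $T_1$ is $L$-Lipschitz, and the solution is unique.*

**Remark 2** Theorem 9 is sharp in three respects.

(i) The Lipschitz constant cannot be lowered to $1$. In that case $T_1\circ T_2$ is nonexpansive, and for $g=0$ Halpern's method converges strongly on every $K$ [19].

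(ii) The distance between the fixed point sets cannot be lowered to $0$. In that case, on a cone, Lemma 3 shows that Theorem 1 solves (2).

(iii) Compactness and uniqueness cannot be imposed together. Let $x_n$ minimize $R$ among $c_1,\dots,c_n$, so that $R(x_n)\to0$. If $T_1$ has relatively compact range, then $\{x_n\}$ is relatively compact and all its cluster points are solutions. It therefore converges strongly when the solution is unique.

## 4 Application to Some Classical Fixed Point Problems

We now consider the equation $x=Tx$, beginning with the setting of Schauder's theorem. Here the existence of a convergent algorithm depends on differentiability.

**Theorem 12** *Let $H$ be an infinite-dimensional separable Hilbert space, and consider continuous mappings $T:H\to H$ with relatively compact range.*

*(i) For every $\varepsilon>0$ and every algorithm, there is a $(1+\varepsilon)$-Lipschitz mapping of this kind for which, almost surely, $\{x_n\}$ does not converge weakly to a fixed point.*

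*(ii) One deterministic algorithm converges strongly to a fixed point for every mapping of this kind that is Fréchet differentiable at each of its fixed points.*

**Proof.** Part (i) follows from Lemmas 7 and 8 in case (a), with $H=\mathcal H$, $21\eta\le\varepsilon$ and $f_i(x)=2^it_i$.

For (ii), let $P_n$ be the projection onto the span of the first $n$ vectors of an orthonormal basis. Take a finite $2^{-n}$-net of the ball of radius $n$ in $P_nH$. For each $y$ in this net, compute
$$y^0=y,\qquad y^{l+1}=y+(I-P_n)Ty^l\quad(0\le l<n).$$
Let $N_n$ be the finite set of the resulting points $y^n$.

Let $x^*\in Fix(T)$. The derivative $T'(x^*)$ is compact, since on the unit ball it is a uniform limit of difference quotients with relatively compact range. Hence $\|(I-P_n)T'(x^*)\|\to0$. So there is $r\in(0,1]$ such that, for all large $n$,
$$\|(I-P_n)(Tx-x^*)\|\le\tfrac12\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\le r.$$
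For large $n$, some net point $y$ satisfies $\|y-P_nx^*\|\le2^{-n}\le r/2$ and $\|y-x^*\|\le r$. Its iterates stay within $r$ of $x^*$ and satisfy
$$\|y^{l+1}-x^*\|\le2^{-n}+\tfrac12\|y^l-x^*\|.$$
Thus $\|y^n-x^*\|\le3\cdot2^{-n}$, and $\|y^n-Ty^n\|=O(2^{-n})$.

Put $\tau_n(j,k)=1$ exactly when some $x\in N_n$ satisfies $\operatorname{dist}(x,B_{j,k})\le1/n$ and $\|x-Tx\|\le1/n$. If $B_{j,k}$ contains a fixed point, this holds for all large $n$. Conversely, if it holds for infinitely many $n$, compactness of the range yields a fixed point in $B_{j,k}$. Since $Fix(T)\neq\emptyset$ by Schauder's theorem, Lemma 5 applies. ■

For every continuous self-mapping of a compact interval, the Mann iteration $x_{n+1}=(nx_n+Tx_n)/(n+1)$ converges to a fixed point [8]. No method has this property in the plane.

**Theorem 13** *For every algorithm there is a continuous $T:[0,1]^2\to[0,1]^2$ for which $\{x_n\}$ converges to a fixed point with probability at most $2/3$. In particular, every deterministic algorithm fails for some such $T$.*

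**Proof.** With $b_m$ and $w_m$ as in case (a), put
$$\Phi_\kappa((z,t),a)=\Big(\pi(z-a),\ \pi\Big(t+b_0+\sum_{m=1}^{m_1}\pi\big(1-\kappa(1,m)|a|\big)(b_m-b_{m-1})\Big)\Big),$$
and let $T(z,t)=\Phi_\kappa((z,t),h_\omega(z))$. The series converges uniformly, which gives continuity and (C2). Condition (C1) holds as soon as $k\ge1/|a|$.

At a fixed point we have $z=\omega$ and $t=\pi(t+b_{m_1})$. Hence $t=w_{m_1}$ if $m_1<\infty$. Now apply Lemma 7(i) with $f_i(z,t)=t$. ■

**Remark 3** Take $K=\mathbb R^3$ and $p=(0,0,2)$, regard the square as a subset of $C=p^\perp$, and use $\tilde S=T\circ P_{[0,1]^2}$ in (8). The same proof then shows that Theorem 10(i) becomes false if $T_1$ is only assumed continuous.

Finally, the characterization by local compactness needs no Hilbert space geometry.

**Theorem 14** *Let $K$ be a nonempty closed convex subset of a separable real Banach space $X$.*

*(i) If $K$ is locally compact, one deterministic algorithm converges strongly to a fixed point for every Lipschitz $T:K\to K$ that has one.*

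*(ii) Otherwise, for every $\varepsilon>0$ and every algorithm, there is $T:K\to K$ with $Fix(T)\ne\emptyset$ such that $I-T$ is $\varepsilon$-Lipschitz and demiclosed at $0$, and almost surely $\{x_n\}$ does not converge weakly to a fixed point.*

**Proof.** Part (i) is proved as Theorem 10(i), with $R(x)=\|x-Tx\|$. We prove (ii) in three steps.

**Step 1.** Take a bounded sequence in $K$ with no convergent subsequence. Let $d\in K$ be the limit of a weakly convergent subsequence if there is one, and any point of $K$ otherwise. By Lemma 6(i) and the Eberlein–Šmulian theorem, there is a basic sequence $\{v_n\}\subset K-d$ which is bounded and bounded away from $0$.

Define $U:\ell^1\to X$ by $Ue_n=v_n/3$. The coefficient operator of $\{v_n/3\}$ is bounded from its closed span into $c_0$. By Lemma 6(ii) it extends to $V:X\to c_0$, and $VUy=y$ for $y\in\ell^1$. After enumerating the coordinates of $\mathcal H$, we have $d+U\Delta\subset K$.

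**Step 2.** Use case (a) with $\eta=1$. Formula (5) also defines $S=S_{\omega,\kappa}$ as a mapping from $c_0$ into $\Delta\subset\ell^1$, with the same fixed points. Conditions (C1) and (C2) hold as before, now in the $\ell^1$ norm. The calculation in (6) shows that each coordinate of $S$ is $11$-Lipschitz for the supremum norm.

The range of $S$ lies in a box whose nonzero sides are $1$, the numbers $2^{-i}$, and some of the $r_{i,m}$. The square roots of these sides have sum less than $10$. Consequently the coordinatewise truncation $(S-4^{-n})_+$ has at most $10\cdot2^n$ coordinates that are not identically zero. It differs from $S$ by at most $10\cdot2^{-n}$ in $\ell^1$. Put
$$\tilde Sx=d+US(V(x-d)),\qquad\tilde S_nx=d+U\big(S(V(x-d))-4^{-n}\big)_+.$$
These mappings take values in $K$, and $\tilde S$ has relatively compact range. There is $M>0$, depending only on $U$ and $V$, such that $\tilde S_n-I$ is $M2^n$-Lipschitz and
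$$\|\tilde S_nx-\tilde Sx\|\le\delta_n:=M2^{-n},\qquad x\in X.$$

**Step 3.** Let $\phi_n(u)=\pi(\|u\|-2\delta_n)\,u/\|u\|$, with $\phi_n(0)=0$. This mapping is $3$-Lipschitz, and $\phi_n(u)$ lies on the segment from $0$ to $u$. With $\theta=\min\{1,\varepsilon/(3M)\}$, define
$$Tx=x+\theta\sum_{n\ge1}4^{-n}\phi_n(\tilde S_nx-x).$$
Then $T(K)\subset K$ by convexity, and $I-T$ is $\varepsilon$-Lipschitz.

Fix $x\in K$, and put $u=\tilde Sx-x$ and $u_n=\tilde S_nx-x$. If $u=0$, every $\phi_n(u_n)$ vanishes, so $Tx=x$. If $u\ne0$, let $\psi$ be a functional of norm one with $\psi(u)=\|u\|$. Whenever $\phi_n(u_n)\ne0$, we have $\|u\|>\delta_n$ and hence $\psi(u_n)>0$. So $\psi$ is nonnegative on every term of the series.

If moreover $\|u\|\ge4\delta_n$, then $\|u_n\|\ge3\delta_n$ and $\psi(u_n)\ge\frac35\|u_n\|$. Therefore
$$\|\tilde Sx-x\|\ge4\delta_n\quad\Longrightarrow\quad\|Tx-x\|\ge\tfrac35\,\theta\,4^{-n}\min\{1,\delta_n\}.$$
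It follows that $Fix(T)=Fix(\tilde S)=d+U\,Fix(S)$. It also follows that $y_l-Ty_l\to0$ implies $y_l-\tilde Sy_l\to0$. Such a sequence $\{y_l\}$ has a strongly convergent subsequence, so $I-T$ is demiclosed at $0$.

Finally, $Tx$ is a fixed continuous function of $x$ and $S(V(x-d))\in\ell^1$. Hence the mappings $T$ form a concealed family. Lemma 7(ii), with the scalar affine functions $f_i$ defined as in Theorem 9, completes the proof. ■

## 5 Open Problems

The results above leave the following questions unanswered.

(i) Can the probability $2/3$ in Theorem 13 be replaced by $0$?

(ii) In every separable Banach space, does Theorem 14(ii) have a version in which $T$ is $(1+\varepsilon)$-Lipschitz with relatively compact range, as it does in Hilbert space?

(iii) Does problem (2) admit a convergent algorithm on $\ell^2$, without a common fixed point, when $T_1$ is the subgradient projector of a continuous convex function?
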